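# A Short Proof of the Hierarchy Theorem for Equivalence Queries with Unspecified Attribute Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper is concerned with exact learning from counterexamples that may have unspecified attribute values (UAVs). Birkendorf, Klasner, Kuhlmann and Simon [4] proved that one additional UAV per counterexample can raise the number of equivalence queries from $n$ to $2^n-1$, even if the learner is granted arbitrary hypotheses in return. Their proof treats the step from zero UAVs to one, and transfers it to the step from $r-1$ to $r$ by a second construction and two simulations.

We give a direct proof for all $r$ at once. The domain is viewed as an $r$-dimensional grid whose points are labeled by the parity of their largest coordinate, and a concept flips the labels on an initial segment of the diagonal. The resulting class has $rn$ variables. It is learned properly and efficiently with $n$ queries if counterexamples have at most $r-1$ UAVs, and it requires $2^n$ queries if they may have $r$ UAVs.

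## 1 Introduction

Goldman, Kwek and Scott [6] extended Angluin's exact learning model [1] to instances with *unspecified attribute values* (UAVs). Birkendorf, Klasner, Kuhlmann and Simon [4] examined how the power of queries depends on the number of UAVs per instance. The model was studied further by Bshouty and Wilson [5], and by Balcázar, Castro and Guijarro [3], who applied a general combinatorial dimension to the UAV learning of DNF formulas.

We recall the definitions from [4]. Let $\mathcal{B}_m$ be the set of Boolean functions of $m$ variables. A *UAV instance* $a\in\{0,1,*\}^m$ stands for the subcube of all its completions, and we identify the two. The number of UAVs is thus the dimension of the subcube. For $f\in\mathcal{B}_m$, put

$$f(a)=\begin{cases} b, & \text{if } f \text{ has the constant value } b \text{ on } a;\\ *, & \text{if } f \text{ is not constant on } a.\end{cases}$$

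A learner has to identify an unknown target $f$ from a known class $\mathcal{C}\subseteq\mathcal{B}_m$. In a query of type UAV-EQ$_r$, it submits a hypothesis $h\in\mathcal{C}$. The reply is "YES" if $h=f$. Otherwise it is a *counterexample* $(a,f(a))$, where $a$ has at most $r$ UAVs and $h(a)\ne f(a)$. Type UAV-ARB-EQ$_r$ admits every $h\in\mathcal{B}_m$ as a hypothesis.

The concepts consistent with all replies so far form the *version space*, and the target is identified once a single concept is left. Queries are counted in the worst case over targets and replies. A family of classes is *learnable* if the number of queries can be bounded by a polynomial in the number of variables.

For query types $\mathcal{Q}$ and $\mathcal{Q}'$, we write $\mathcal{Q}\preceq\mathcal{Q}'$ if every family learnable with $\mathcal{Q}$ is learnable with $\mathcal{Q}'$, and $\mathcal{Q}\prec\mathcal{Q}'$ if in addition the converse fails. Admitting more hypotheses or fewer UAVs can only help the learner.

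The hierarchy theorem [4, Theorem 4.1] states that, for each $r\ge1$, some class is efficiently learnable with $n$ queries of type UAV-EQ$_{r-1}$ but needs at least $2^n-1$ queries of type UAV-ARB-EQ$_r$. The classes constructed there have $n$ variables for $r=1$ and $rn+1$ variables for $r\geq 2$. We know of no proof other than that in [4].

Three ingredients of our proof are taken from [4]: thresholds with alternating labels along a Hamiltonian path of the cube, binary search for the threshold, and $r$-fold replication of instances. For $r=1$, our class is theirs with one concept added. Lower bounds by counterexamples that eliminate few concepts go back to Angluin [1, 2]. The new ingredient is the labeling of the whole domain by the parity of the largest coordinate. It lets the adversary work directly in every dimension, so that the reduction to $r=1$, which takes up most of the proof in [4], is not needed.

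Section 2 proves the theorem without using any earlier result on learning. Section 3 compares the two proofs.

## 2 The hierarchy result

The following form of the theorem has a slightly larger lower bound than the original and uses no more variables.

**Theorem 2.1** *For all $r,n\ge1$, there is a class $\mathcal{C}_n^r\subseteq\mathcal{B}_{rn}$ such that:*

1. *$\mathcal{C}_n^r$ can be learned in time polynomial in $rn$ with at most $n$ queries of type UAV-EQ$_{r-1}$.*
2. *Every learner for $\mathcal{C}_n^r$ that uses queries of type UAV-ARB-EQ$_r$ needs at least $2^n$ of them, regardless of its running time.*

**Proof** Let $N=2^n$. Identify $\{1,\dots,N\}$ with $\{0,1\}^n$ so that consecutive numbers differ in exactly one bit. The Gray code [7] does this: it represents $j$ by the bitwise XOR of $j-1$ and $\lfloor (j-1)/2\rfloor$, and is decoded by taking prefix parities. A point of $\{0,1\}^{rn}$ is now a tuple $z=(z_1,\dots,z_r)$ of $r$ blocks, each a number in $\{1,\dots,N\}$. Call the points $d_j=(j,\dots,j)$, $1\le j\le N$, *diagonal*. Define

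$$f_0(z)=\max(z_1,\dots,z_r) \bmod 2,$$

let $f_k$ arise from $f_0$ by flipping the labels of $d_1,\dots,d_k$, and put $\mathcal{C}_n^r=\{f_0,\dots,f_N\}$. (See Figure 1.) By definition,

$$f_i \text{ and } f_k \text{ differ exactly at the points } d_j \text{ with } \min(i,k)<j\le\max(i,k). \tag{1}$$

*The learner.* Let $f_k$ be the target, and suppose that hypothesis $f_i$ receives the counterexample $(a,f_k(a))$. Since $a$ has fewer than $r$ UAVs, one of its $r$ blocks is fully specified, say with value $j$. Then $a$ contains no diagonal point other than $d_j$. As $f_i$ and $f_k$ differ somewhere in $a$, they differ at $d_j$. By (1), we have $k<i$ if $j\le i$, and $k>i$ if $j>i$.

The learner can therefore read off $j$ and perform a binary search for $k$. Querying the median of $s$ candidates leaves at most $\lfloor s/2\rfloor$ of them, unless the reply is "YES". Since $\lfloor (N+1)/2^n\rfloor=1$, it needs at most $n$ queries, each processed in polynomial time.

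*The adversary.* We show that every hypothesis $h\in\mathcal{B}_{rn}$ has a counterexample with at most $r$ UAVs that is consistent with all but at most one of the concepts.

**Case 1** $h(z)\neq f_0(z)$ for some non-diagonal point $z$.

The counterexample $(z,f_0(z))$ is consistent with every concept.

**Case 2** $h$ agrees with $f_0$ off the diagonal.

Let $j\in\{0,\dots,N\}$ be maximal such that $h$ differs from $f_0$ at all of $d_1,\dots,d_j$, and let

$$Q=\bigl(\{j,j+1\}\cap\{1,\dots,N\}\bigr)^r .$$

For $0<j<N$, this is a product of $r$ edges and hence a subcube of dimension $r$. For $j\in\{0,N\}$, it is a single point. Its diagonal points are $d_j$ (if $j>0$) and $d_{j+1}$ (if $j<N$). By the choice of $j$, the functions $h$ and $f_j$ agree on $Q$.

Every point of $Q$ has maximum $j+1$, except for $d_j$, and $d_j$ is the only point of $Q$ flipped by $f_j$. So $f_j$, and with it $h$, is constant on $Q$.

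By (1), every other concept $f_k$ differs from $f_j$ at exactly one point of $Q$, namely at $d_j$ if $k<j$ and at $d_{j+1}$ if $k>j$. All these concepts therefore give $Q$ the same label $l\ne h(Q)$: it is $*$ if $|Q|>1$, and $1-h(Q)$ if $|Q|=1$. Thus $(Q,l)$ is a counterexample consistent with every concept except $f_j$.

The adversary can answer in this way as long as the version space contains two concepts. It starts with $N+1$ concepts and loses at most one per query, so at least $N=2^n$ queries are needed. •

```
    f_0            f_1            f_2            f_3

 1  0 1  0      0  0 1  0      0  0 1  0      0  0 1  0
 0 [0 1] 0      0 [0 1] 0      0 [1 1] 0      0 [1 1] 0
 1 [1 1] 0      1 [1 1] 0      1 [1 1] 0      1 [1 0] 0
 0  0 0  0      0  0 0  0      0  0 0  0      0  0 0  0
```

Figure 1: Four of the five concepts for $n=r=2$, with rows indexed by $z_1$ and columns by $z_2$. Only $f_2$ is constant on the bracketed subcube $\{2,3\}^2$.

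As in [4], the learner may stop once the target is identified. If a final "YES" is required instead, the same learner and adversary give the original bounds $n$ and $2^n-1$ for the subclass $\{f_0,\dots,f_{N-2}\}$.

The strictness of both hierarchies [4, Corollary 4.2] follows.

**Corollary 2.2** *For every constant $r\ge1$,*

$$\begin{aligned}
\textit{UAV-EQ}_{r-1} &\not\preceq \textit{UAV-ARB-EQ}_r,\\
\textit{UAV-EQ}_r &\prec \textit{UAV-EQ}_{r-1},\\
\textit{UAV-ARB-EQ}_r &\prec \textit{UAV-ARB-EQ}_{r-1}.
\end{aligned}$$

**Proof** Take the class $\mathcal{C}_n^r$ when the number of variables is $rn$, and a class with a single concept when it is not divisible by $r$. This family is learnable with UAV-EQ$_{r-1}$, and hence with UAV-ARB-EQ$_{r-1}$. Since $2^n$ is not polynomially bounded in $rn$, it is not learnable with UAV-ARB-EQ$_r$, and hence not with UAV-EQ$_r$. •

## 3 Conclusions and open problems

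The two proofs differ in their treatment of the non-diagonal points. In [4], all of these receive label 0. For $r\ge2$, a concept can then be constantly 0 on the subcube spanned by two consecutive diagonal points, but never constantly 1. The adversary for $r=1$, however, needs both kinds of constant edges. The proof in [4] overcomes this with the following additional steps:

1. An extra variable selects between a copy of the concept and a copy with complemented diagonal labels.
2. Hypotheses are forced to be "well-formed". Besides counterexamples like those of our Case 1, this takes a further kind, which keeps the two copies complementary.
3. The learner and the adversary for $r=1$ are each simulated on the larger domain. The adversary's counterexamples are translated by separate rules for Boolean labels and for the label $*$, and each rule is shown to reveal no additional information.

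With the parity of the maximum as the underlying labeling, the subcubes $\{j,j+1\}^r$ already alternate between the two labels off the diagonal. None of the three steps is needed, and the argument for general $r$ has the same two-case size as the earlier argument for $r=1$ alone.

Birkendorf et al. also raise the question of what happens when $r$ grows with the number $m$ of variables, and show that the levels $r=m-1$ and $r=m$ coincide [4, Lemma 4.3]. Theorem 2.1 holds for all $r$ and $n$, but its lower bound is $2^{m/r}$, which is superpolynomial only for $r=o(m/\log m)$. We do not determine the exact set of functions $r(m)$ at which the hierarchies are strict.
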